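\documentclass[a4paper,UKenglish]{lipics-v2021}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\game}{\mathcal G}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\cnt}{\mathrm{count}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator*{\opt}{opt}

\title{Nearly Quadratic Time Suffices to Approximate Nonnegative Mean-Payoff Games within a Constant Factor}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating Nonnegative Mean-Payoff Games in Nearly Quadratic Time}
\authorrunning{Claude}
\nolinenumbers

\begin{document}

\maketitle

\begin{abstract}
On dense graphs with $n$ vertices, the worst-case bounds for value iteration and for the GKK algorithm are cubic even when all weights are small.
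We show that for every $\varepsilon>0$, the values of a mean-payoff game with weights in $\{0,\dots,N\}$ can be approximated within a (large) factor depending only on $\varepsilon$, in deterministic time $O(n^{2+\varepsilon}\log 2N)$.
This follows from an $O(n^2(nN)^\varepsilon)$ algorithm for signed weights, which finds the exact winning regions whenever the positive and negative parts of every simple cycle differ by a large enough constant factor, again depending on $\varepsilon$.
The same method solves parity games exactly, in time $n^{2+o(1)}$ for $o(\log n)$ priorities and $O(n^2\log^2 n)$ for three priorities; the previous bounds on dense graphs were $n^{3+o(1)}$ and $O(n^{5/2})$.
Our main tool is a value iteration in which labels have capacities, and a vertex skips labels that would be overcrowded.
\end{abstract}

\section{Introduction}\label{sec:introduction}

\paragraph*{Mean-payoff games on dense graphs}

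A mean-payoff game is played by Min and Max on a directed graph with integer weights on its edges.
The owner of the current vertex picks the next edge, and Min pays Max the long-run average of the weights.
We write $n$ and $m$ for the numbers of vertices and edges, and $N$ for the largest absolute value of a weight.

The standard way to find the vertices of value $\leq 0$ is the value iteration of Brim, Chaloupka, Doyen, Gentilini and Raskin~\cite{BCDGR11}, which takes time $O(mnN)$.
Ohlmann~\cite{Ohlmann21} studied \emph{simple} games, in which no simple cycle sums to zero.
He proved that the algorithm of Gurvich, Karzanov and Khachiyan~\cite{GKK88} (GKK) solves them in time $O(m(N+E^++E^-))$, where $E^+$ and $E^-$ are the largest finite energies of the two players.
Energies can have order $n$ with unit weights, so both bounds are cubic on dense graphs.

The dependence on $N$ has since been removed.
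A quasipolynomial algorithm~\cite{OpenAI26} was followed by strongly polynomial ones, and Comin~\cite{Comin26} derives the bound $O(m+n^{58.70})$, building on work of OpenAI and of Hajiaghayi and Mittal.
For small weights, the older algorithms remain much faster.

Settling for an approximation has not helped with the factor $mn$.
The known schemes, additive~\cite{RBKM10} or multiplicative for nonnegative weights~\cite{BEFGMM11}, round the weights and call a pseudopolynomial algorithm.
The same factor appears in the algorithm of Chatterjee, Henzinger, Krinninger and Nanongkai~\cite{CHKN14} for energy games whose losing cycles lose by a wide margin.

Subcubic bounds are known for two qualitative special cases.
Chatterjee and Henzinger~\cite{CH14} solve B\"uchi games in time $O(n^2)$, which amounts to deciding whether the value of a nonnegative game is zero.
Chatterjee, Henzinger and Loitzenbauer~\cite{CHL17} solve parity games with three priorities in time $O(n^{5/2})$.
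For $o(\log n)$ priorities, the best general bound we know is $mn^{1+o(1)}$, due to Jurdzi\'nski and Lazi\'c~\cite{JL17}.

\paragraph*{Our contribution}

We replace the factor $mn$ by little more than $n^2$, provided the winner has a large multiplicative margin.
For $L\geq 1$, let $\game^L$ be the game obtained from $\game$ by multiplying all positive weights by $L$.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,\frac12]$ there are a constant $L=2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ and a deterministic algorithm which, given a game $\game$, computes in time $O(n^2(nN)^\varepsilon)$ a set $X$ of vertices and a positional strategy $\sigma$ for Min such that
\begin{itemize}
\item $X$ contains every vertex of value $\leq 0$ in $\game^L$; and
\item plays from $X$ consistent with $\sigma$ stay in $X$ and have mean-payoff $\leq 0$ in $\game$.
\end{itemize}
\end{theorem}

This is an exact algorithm under a quantitative form of simplicity.
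Call a game \emph{$L$-simple} if on each simple cycle, one of the total positive weight and the total negative weight exceeds $L$ times the other in absolute value.
The simple games of~\cite{Ohlmann21} are the $1$-simple ones.
Over $L$-simple games, $X$ is exactly the set of vertices of value $\leq 0$.

The next two results make no assumption on cycles.

\begin{theorem}\label{thm:approx}
For every $\varepsilon\in(0,\frac12]$ there are a constant $K=2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ and a deterministic algorithm which, given a game with weights in $\{0,\dots,N\}$, computes in time $O(n^{2+\varepsilon}\log 2N)$ numbers $a(v)$ such that the value $\MP(v)$ of every vertex satisfies
\[
\MP(v)\leq a(v)\leq K\cdot\MP(v).
\]
It also computes a positional strategy for Min which ensures mean-payoff $\leq a(v)$ from every $v$.
\end{theorem}

\begin{theorem}\label{thm:parity}
The winning regions of a parity game with priorities in $\{1,\dots,d\}$, where $d\leq n$, can be computed deterministically in time $O(n^2B\log(nB))$, where
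\[
B=\binom{\lfloor\log n\rfloor+\lfloor d/2\rfloor+1}{\lfloor d/2\rfloor}.
\]
This is $O(n^2\log^{\lfloor d/2\rfloor+1}n)$ for fixed $d$, and $n^{2+o(1)}$ for $d=o(\log n)$.
\end{theorem}

A dense game has size $\Omega(n^2)$, so Theorem~\ref{thm:approx}, and Theorem~\ref{thm:parity} with $o(\log n)$ priorities, come close to linear time on such games.
We do not improve the bounds for arbitrary simple games, and we do not obtain factors close to $1$.
The constants $L$ and $K$ are very large and we have not optimised them.
No such constant occurs in Theorem~\ref{thm:parity}.

There are two ingredients.
The first is a value iteration in which each label has a \emph{capacity}, and which only competes with solutions that respect these capacities.
If a vertex must lie above many others that have already reached some interval of labels, they cannot all end in that interval, so the vertex may skip it.
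Up to a logarithm, the work per vertex is then the total capacity, whatever the degree.
We adapt this counting rule from the incremental topological ordering algorithm of Bender, Fineman, Gilbert and Tarjan~\cite{BFGT16}.
We apply it to Max's edges forwards and to Min's edges backwards; out-degrees and in-degrees play similar roles in~\cite{CH14}.

The second ingredient is a set of labels of small total capacity.
For parity games it is enough to put capacities on the usual universal trees~\cite{JL17,CDFJLP19}.
For mean-payoff games, the difficulty is that many vertices may share an energy value, and we do not know which values are crowded.
We show that every multiset of integers can be moved, with bounded distortion of distances, into one fixed set of small total capacity.
The margin $L$ absorbs the distortion.
This is a capacitated and approximate counterpart of the universal graphs of Fijalkow, Gawrychowski and Ohlmann~\cite{FGO20}.

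Section~\ref{sec:preliminaries} fixes notation and Section~\ref{sec:algorithm} gives the algorithm.
Theorems~\ref{thm:main} and~\ref{thm:approx} are proved in Section~\ref{sec:mean_payoff}, with the construction of the labels in Appendix~\ref{app:scale}.
Theorem~\ref{thm:parity} is proved in Section~\ref{sec:parity}.

\section{Preliminaries}\label{sec:preliminaries}

We recall the facts we need about games, then define the systems of inequalities on which the algorithm runs.
Logarithms are in base two.
Arithmetic on memory addresses and on numbers of $O(\log(nN))$ bits has unit cost.

\paragraph*{Values and energies}

A game $\game$ consists of a finite directed graph $(V,E)$ in which every vertex has a successor, weights $w:E\to\Z$, and an owner, Min or Max, for each vertex.
There are no parallel edges, so $m\leq n^2$, and we take $n\geq 2$ and $N\geq 1$.
At a vertex $v$, the symbol $\opt$ means $\min$ if Min owns $v$ and $\max$ otherwise.
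A positional strategy selects one outgoing edge at each vertex of its player.

A play with weights $w_0,w_1,\dots$ has mean-payoff $\limsup_k\frac1k\sum_{i<k}w_i$ and energy $\sup_{k\geq0}\sum_{i<k}w_i$.
Min minimises both.
We denote the corresponding values by $\MP_\game(v)$ and $\En_\game(v)$.

\begin{theorem}[\cite{EM79,BCDGR11}]\label{thm:known}
In the mean-payoff game, each player has a positional strategy which is optimal from every vertex.
Moreover, for all $v\in V$,
\[
\MP_\game(v)\leq0\iff\En_\game(v)<\infty\iff\En_\game(v)\leq(n-1)N,
\]
and $\En_\game(v)=\opt_{vv'\in E}\max(0,w(vv')+\En_\game(v'))$.
\end{theorem}

In particular, every value is the mean of a simple cycle.
Also, $\MP_\game(v)\leq0$ if and only if Min has a positional strategy under which all simple cycles reachable from $v$ are non-positive.
If $\game$ is $L$-simple, each simple cycle has the same sign in $\game$ and in $\game^L$, so the two games have the same vertices of value $\leq0$.
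This proves the claim made after Theorem~\ref{thm:main}.

For a weight $c$ we write $c^{(L)}$ for $Lc$ if $c>0$, and for $c$ otherwise.

\paragraph*{Scales and systems}

A \emph{scale} is a finite, non-empty, totally ordered set $U$ of labels, together with a positive integer $\capa(i)$ for each $i\in U$.
Its total capacity is $C=\sum_i\capa(i)\geq|U|$.
We add a label $\top$ above $U$.

A \emph{system} over $U$ has two kinds of nodes.
\begin{itemize}
\item A \emph{vertex} $v$ has an owner and a non-empty set of ports, called its options.
\item A \emph{port} $q$ has a target vertex $\tgt(q)$ and a non-decreasing map $f_q$ from $U\cup\{\top\}$ to itself, with $f_q(\top)=\top$.
\end{itemize}
One port will stand for all edges that enter a given vertex with a given rounded weight.
We let $\nu$ be the number of nodes, and $m$ the number of pairs formed by a vertex and one of its options.

A labelling $x$ assigns an element of $U\cup\{\top\}$ to each node.
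It is \emph{valid} if
\[
x(q)\geq f_q(x(\tgt(q)))\qquad\text{and}\qquad x(v)\geq\opt_{q\text{ option of }v}x(q)
\]
for all ports $q$ and vertices $v$.
It is \emph{exact} if it is valid and the second inequality is always an equality.
It \emph{fits} if each $i\in U$ labels at most $\capa(i)$ nodes.
Any number of nodes may have label $\top$.

\section{Value iteration with capacities}\label{sec:algorithm}

This section proves the following result.

\begin{theorem}\label{thm:lifting}
Consider a system over a scale of total capacity $C$, whose maps can be evaluated in time $O(\log2C)$.
In time $O((m+\nu C)\log2C)$ one can compute a valid labelling $x$ such that $x\leq y$ for every exact labelling $y$ that fits.
\end{theorem}

The output need not be the least valid labelling, and it need not fit.

Identify $U$ with $\{0,\dots,u-1\}$ and $\top$ with $u$, and let $D$ be least such that $2^D>u$.
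A \emph{dyadic interval} is a set of the form $\{i2^j,\dots,(i+1)2^j-1\}$; here we use those contained in $\{0,\dots,2^D-1\}$.
We put $\capa(I)=\sum_{i\in I}\capa(i)$ if $I\subseteq U$, and $\capa(I)=\infty$ otherwise.

Each option $q$ of a vertex $v$ gives a \emph{constraint}: the pair $(v,q)$ if Max owns $v$, and the pair $(q,v)$ if Min does.
Every exact labelling $y$ satisfies
\begin{equation}\label{eq:constraint}
y(a)\geq y(b)\qquad\text{for all constraints }(a,b).
\end{equation}
For Min's vertices, this is where exactness is needed.

The algorithm starts from $x=0$ and only raises labels.
Each constraint $(a,b)$ is either \emph{pending} or \emph{filed} at a dyadic interval, and initially all are pending.
\begin{itemize}
\item If it is filed at a singleton $\{i\}$, then $x(a)=x(b)=i$ and we call it \emph{tight}. It becomes pending as soon as $x(a)$ or $x(b)$ changes.
\item If it is filed at a larger interval $I$, then $x(b)$ lies in the lower half of $I$ and $x(a)$ lies above that half. It becomes pending as soon as $x(b)$ leaves that half.
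\end{itemize}
There are also counters $\cnt(a,I)$, initially zero.
The following rules are applied for as long as possible.
\begin{description}
\item[Port.] If a port $q$ has $x(q)<f_q(x(\tgt(q)))$, raise $x(q)$ to this value.
\item[Check.] Take a pending constraint $(a,b)$ and set $x(a):=\max(x(a),x(b))$.
Let $I$ be the smallest dyadic interval containing $x(a)$ and $x(b)$, and increment $\cnt(a,I)$.
If now $\cnt(a,I)\leq\capa(I)$, file the constraint at $I$.
Otherwise leave it pending and set $x(a):=1+\max I$; we say that $a$ \emph{jumps} out of $I$.
\item[Step.] If no constraint is pending and a Min vertex $v$ has no tight constraint, increase $x(v)$ by one.
\end{description}
Labels never exceed $\top$.
Indeed, a jump requires $I\subseteq U$, and when Step applies, all options of $v$ have labels greater than $x(v)$.

\begin{lemma}\label{lem:once}
For each dyadic interval $I$, a constraint $(a,b)$ increments $\cnt(a,I)$ at most once.
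\end{lemma}

\begin{proof}
If the increment causes a jump, then $x(a)$ has left $I$ for good.
Otherwise the constraint is filed at $I$.
If $I$ is a singleton, one of the two labels has left $I$ by the time the constraint is pending again.
If $I$ is larger, $x(b)$ has by then left the lower half of $I$, whereas incrementing $\cnt(a,I)$ requires $x(b)$ to lie in that half.
\end{proof}

\begin{lemma}\label{lem:safe}
If $y$ is exact and fits, then $x\leq y$ throughout the algorithm.
\end{lemma}

\begin{proof}
The inequality holds initially.
Port preserves it since $f_q$ is non-decreasing, and the first assignment of Check preserves it by~\eqref{eq:constraint}.
When Step applies to $v$, we have $y(v)=\min_qy(q)\geq\min_qx(q)>x(v)$, where $q$ ranges over the options of $v$.

Now suppose that $a$ jumps out of $I$.
By Lemma~\ref{lem:once}, there are more than $\capa(I)$ distinct nodes $b$ such that $(a,b)$ is a constraint and $x(b)\geq\min I$.
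Each of them satisfies
\[
\min I\leq x(b)\leq y(b)\leq y(a).
\]
If $y(a)\leq\max I$, then $y$ labels all of them in $I$, which is impossible since $y$ fits.
Hence $y(a)\geq1+\max I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lifting}]
Each label changes at most $u$ times, so there are at most $\nu C$ applications of Port and Step.
Each application of Check increments one counter.
For $I\subseteq U$ we always have $\cnt(a,I)\leq\capa(I)+1\leq2\capa(I)$, because $a$ does not return to $I$ after a jump.
Dyadic intervals of a given size are disjoint, so these counters sum to at most $2\nu C(D+1)$.
Any other interval used by Check contains $\top$.
There are $D+1$ of those, and by Lemma~\ref{lem:once} they account for at most $m(D+1)$ increments.

The algorithm therefore stops.
At that point all constraints are filed, so every Max vertex has a label at least as large as those of its options.
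Every Min vertex has a tight constraint, and Port does not apply.
Thus $x$ is valid, and Lemma~\ref{lem:safe} gives the required inequality.

It remains to implement the rules.
Tables of size $O(u)$ give the capacity of a dyadic interval, and the highest bit on which two labels differ, in constant time.
A node $a$ stores only the counters of the $D+1$ intervals containing $x(a)$, and resets those of the intervals that it leaves.
A node $b$ stores its filed constraints $(a,b)$ in $D+1$ doubly linked lists, one for each size of interval.
All constraints in one list are filed at the same interval.
Tight constraints are also listed at $a$.

With this representation, Check takes constant time apart from changes of labels.
A change of label takes time $O(D)$, plus constant time for each constraint made pending, which we charge to its filing.
A port is evaluated once initially and once after each change at its target, hence at most $u+1$ times.
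Finally we maintain lists of the pending constraints, of the ports to be raised, and of the Min vertices with no tight constraint.
Since $D=O(\log2C)$, the bound follows.
\end{proof}

\section{Nearly quadratic bound for mean-payoff games}\label{sec:mean_payoff}

To find exact energies below $R$ with Theorem~\ref{thm:lifting}, the obvious scale gives capacity $\nu$ to each of $R$ labels, and nothing is gained.
We first show that a bounded distortion reduces the total capacity from $\nu R$ to roughly $\nu R^\delta$, for a small $\delta$.
We then apply this to energies, and finally to the approximation of values.

\paragraph*{Step one: a scale of small capacity}

\begin{theorem}\label{thm:scale}
Let $s\geq4$, $r\geq0$ and $\nu\geq1$ be integers, and put
\[
M=2^s,\qquad R=2^r,\qquad\delta=\frac{11+7\log s}{s},\qquad C_0=64\,\nu M^2(r+1)^2R^\delta.
\]
In time $O(C_0\log C_0)$ one can construct a scale $U\subseteq\Q$, with total capacity at most $C_0$ and labels of $O(r+s)$ bits, which has the following property.
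For every $\mu:\{0,\dots,R-1\}\to\Nat$ of sum at most $\nu$, there is $g:\{0,\dots,R\}\to\Q$ such that for all $i<R$,
\begin{enumerate}[(i)]
\item $1/M\leq g(i+1)-g(i)\leq9M$; and
\item if $\mu(i)>0$, then $g(i)\in U$ and $\mu(i)\leq\capa(g(i))$.
\end{enumerate}
\end{theorem}

The scale does not depend on $\mu$, and the map $g$ is only used in the analysis.
The proof is in Appendix~\ref{app:scale}; its idea is as follows.
The subintervals on which $\mu$ is $M$ times denser than average occupy at most a $1/M$ fraction of the range.
Shrinking the rest by a factor about $M$ gathers them into two short windows, one at each end, where we can afford large capacities.
One short subinterval of small mass is stretched to restore the total length.
The dense subintervals keep their length up to a constant, so we can recurse in them without accumulating distortion.

\paragraph*{Step two: placing the energies}

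\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $s=O(\varepsilon^{-1}\log\varepsilon^{-1})$ such that $s\geq4$ and $\delta\leq\varepsilon/2$.
Let $M=2^s$, $\Lambda=9M^2$ and $L=4\Lambda$.

Round each weight $w(e)$ up to the nearest element $\hat w(e)$ of $\{0,\pm1,\pm2,\pm4,\dots\}$, and call the resulting game $\hat\game$.
If $w(e)>0$ then $\hat w(e)\leq2w(e)$, and otherwise $2\hat w(e)\leq w(e)$.
In both cases,
\begin{equation}\label{eq:rounding}
w(e)\leq\hat w(e)\qquad\text{and}\qquad2\,\hat w(e)^{(\Lambda)}\leq w(e)^{(L)}.
\end{equation}

We build a system with the vertices of $\game$.
Each edge $vv'$ gives $v$ the option $(\hat w(vv'),v')$, a port with target $v'$.
Equal pairs are the same port, so $\nu=O(n\log2N)$.
Let $R$ be the least power of two above $2\Lambda nN$, and let $U$ be the scale of Theorem~\ref{thm:scale}.
For a port $q=(c,v')$ and $t\in U$, let $f_q(t)$ be the least label which is at least $t+9Mc$, or $\top$ if there is none.
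It is found by binary search.

Let $x$ be the labelling given by Theorem~\ref{thm:lifting}.
We return $X=\{v\in V\mid x(v)\neq\top\}$, and the strategy $\sigma$ which picks an edge whose port has the least label.
Since $M$ is a constant, the running time is
\[
O((m+\nu C_0)\log C_0)\leq n^2(nN)^\delta\log^{O(1)}(2nN)=O(n^2(nN)^\varepsilon).
\]

Consider an edge $vv'$ with $v\in X$ which is consistent with $\sigma$, and let $q$ be its port.
Validity gives $x(v)\geq x(q)\geq f_q(x(v'))$.
Hence $v'\in X$, and $x(v)\geq x(v')+9Mw(vv')$ by~\eqref{eq:rounding}.
Summing along a play shows that its partial sums are bounded from above.
This proves the second item.

For the first item, let $\varphi(v)$ be the energy of $v$ in $\hat\game^\Lambda$, and extend $\varphi$ to ports by
\[
\varphi(c,v')=\max(0,c^{(\Lambda)}+\varphi(v')).
\]
By Theorem~\ref{thm:known}, all finite values of $\varphi$ lie in $\{0,\dots,R-1\}$, and $\varphi(v)=\opt_q\varphi(q)$, where $q$ ranges over the options of $v$.
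Let $\mu(i)$ be the number of nodes on which $\varphi$ equals $i$, and take $g$ from Theorem~\ref{thm:scale}.
Put $y=g\circ\varphi$, with $g(\infty)=\top$.
Since $g$ is strictly increasing, $y$ fits and satisfies $y(v)=\opt_qy(q)$.

Let $q=(c,v')$ be a port with $\varphi(v')<\infty$.
If $c>0$, then $\varphi(q)-\varphi(v')=\Lambda c$, so
\[
y(q)-y(v')\geq\Lambda c/M=9Mc.
\]
If $c\leq0$, then $0\leq\varphi(v')-\varphi(q)\leq|c|$, so $y(v')-y(q)\leq9M|c|$.
In both cases $y(q)\geq f_q(y(v'))$.
This also holds when $\varphi(v')=\infty$, since then $y(q)=\top$.

Thus $y$ is exact and fits, and therefore $x\leq y$.
A vertex of value $\leq0$ in $\game^L$ has value $\leq0$ in $\hat\game^\Lambda$ by~\eqref{eq:rounding}.
Its energy $\varphi(v)$ is then finite, so it belongs to $X$.
\end{proof}

\paragraph*{Step three: approximating the values}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $L$ be given by Theorem~\ref{thm:main} for $\varepsilon/4$, and let $K=4L$.
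We use the thresholds $\lambda=2^i/(2n)$ for $i=0,1,\dots$, up to the first one which is at least $LN$.
For each of them, run the algorithm of Theorem~\ref{thm:main} on the weights
\[
w_\lambda(e)=\min(\lfloor w(e)/\lambda\rfloor,n+1)-1\ \in\{-1,\dots,n\},
\]
obtaining $X_\lambda$ and $\sigma_\lambda$.
There are $O(\log(nN))$ runs, each of time $O(n^{2+\varepsilon/2})$.
They have two properties.
\begin{enumerate}[(a)]
\item If $\MP(v)\leq\lambda/L$, then $v\in X_\lambda$.
Indeed, $w_\lambda(e)^{(L)}\leq Lw(e)/\lambda-1$ for every edge $e$.
\item Every simple cycle in $X_\lambda$ consistent with $\sigma_\lambda$ has mean less than $2\lambda$ for $w$.
Indeed, if it has length $k\leq n$, the numbers $\min(\lfloor w(e)/\lambda\rfloor,n+1)$ sum to at most $k$ along it.
None of them equals $n+1$, so the numbers $w(e)/\lambda$ sum to less than $2k$.
\end{enumerate}

Let $\lambda(v)$ be the least threshold such that $v\in X_\lambda$, which exists by~(a).
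Put $a(v)=0$ if $\lambda(v)=1/(2n)$, and $a(v)=2\lambda(v)$ otherwise.
In the second case $v\notin X_{\lambda(v)/2}$, so~(a) gives $\MP(v)>\lambda(v)/(2L)$.
Hence $a(v)\leq K\cdot\MP(v)$ in both cases.

Let Min follow $\sigma_{\lambda(v)}$ at each of her vertices $v$.
Then $\lambda(\cdot)$ does not increase along a play, so it is constant on cycles.
By~(b), every simple cycle reachable from $v$ has mean less than $2\lambda(v)$.
When $\lambda(v)=1/(2n)$, this mean is less than $1/n$ and is therefore zero.
So the strategy ensures mean-payoff at most $a(v)$ from $v$, and $\MP(v)\leq a(v)$.
\end{proof}

\section{Combinatorial bound for parity games}\label{sec:parity}

In a parity game each vertex $v$ has a priority $p(v)$, and Min wins a play if the largest priority occurring infinitely often is even.
Such games translate into $L$-simple games for every $L$.
We obtain a better bound by giving capacities directly to the leaves of a tree.

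Let $h$ be the number of odd priorities.
After possibly adding one to all priorities and exchanging the players, we have $h\leq\lfloor d/2\rfloor$.
A \emph{tree} of height $h$ is a finite set $T\subseteq\Nat^h$ of leaves, ordered lexicographically.
For a priority $c$, let $t|_c$ be the prefix of $t$ whose length is the number of odd priorities $\geq c$.
Let $f_c(t')$ be the least $t\in T$ such that $t|_c\geq t'|_c$, with strict inequality if $c$ is odd.
It is $\top$ if there is no such $t$ or if $t'=\top$.
A \emph{progress measure} is a map $\rho:V\to T\cup\{\top\}$ such that for all $v$,
\[
\rho(v)\geq f_{p(v)}\Big(\opt_{vv'\in E}\rho(v')\Big).
\]

\begin{theorem}[\cite{Jurdzinski00,JL17}]\label{thm:measures}
For every progress measure $\rho$, Min wins from all vertices $v$ with $\rho(v)\neq\top$.
Conversely, for some tree of height $h$ there is a progress measure which differs from $\top$ on all vertices won by Min.
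\end{theorem}

The next lemma is the halving construction of universal trees~\cite{JL17,CDFJLP19}, with leaves counted with multiplicity.

\begin{lemma}\label{lem:tree}
For all $\nu\geq1$ and $h\geq0$, there is a tree $T_{\nu,h}$ of height $h$, with capacities of total at most $\nu\binom{\lfloor\log\nu\rfloor+h}{h}$, which has the following property.
Let $T$ be a tree of height $h$ whose leaves carry positive integer masses of sum at most $\nu$.
Then some injection $T\to T_{\nu,h}$ preserves equality and order between prefixes of each length, and sends every leaf to one whose capacity is at least its mass.
\end{lemma}

\begin{proof}
Let $T_{0,h}$ be empty, and for $\nu\geq1$ let $T_{\nu,0}$ be a single leaf of capacity $\nu$.
For $\nu,h\geq1$, the subtrees below the root of $T_{\nu,h}$ are, in order: those below the root of $T_{\lfloor\nu/2\rfloor,h}$, one copy of $T_{\nu,h-1}$, and again those below the root of $T_{\lfloor\nu/2\rfloor,h}$.
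The total capacity satisfies $C(\nu,h)=2C(\lfloor\nu/2\rfloor,h)+C(\nu,h-1)$, and the bound follows by induction from Pascal's rule.

Given a non-empty $T$ of height $h\geq1$, choose a subtree below its root such that the subtrees before it, and those after it, each have total mass at most $\lfloor\nu/2\rfloor$.
By induction, embed the chosen subtree in $T_{\nu,h-1}$, and the two remaining groups in the two copies of $T_{\lfloor\nu/2\rfloor,h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
We use the scale $T_{2n,h}$, whose total capacity is $C\leq2nB$.
The system has the vertices of the game, and for each vertex $v$ one port $q_v$ with target $v$ and map $f_{p(v)}$.
The options of $v$ are the ports $q_{v'}$ with $vv'\in E$.
The tree and tables for all its maps $f_c$ can be built in time $O(dC)$.
Theorem~\ref{thm:lifting} then gives a valid labelling $x$ in time $O(n^2B\log(nB))$.

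The map $v\mapsto x(q_v)$ is a progress measure, so Min wins from $v$ whenever $x(q_v)\neq\top$.
Conversely, take $\rho$ from the second part of Theorem~\ref{thm:measures}.
Label $q_v$ with $\rho(v)$ and $v$ with $\opt_{vv'\in E}\rho(v')$.
Discard the unused leaves, and let the mass of a leaf be the number of nodes that it labels.
Lemma~\ref{lem:tree} carries this labelling to a labelling $y$ over $T_{2n,h}$ which fits.
It is exact, because exactness only involves comparisons of prefixes.
Hence $x\leq y$, and $x(q_v)\neq\top$ whenever Min wins from $v$.

Finally, the inequality $\binom{a+k}{k}\leq(e(a+k)/k)^k$ shows that $B=n^{o(1)}$ when $d=o(\log n)$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:scale}}\label{app:scale}

We define the scale by a recursive procedure, bound its capacity, and then construct $g$.

For $x>0$, let $\langle x\rangle$ be the largest number $2^i$ with $i\in\Z$ and $2^i\leq x$.
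An \emph{$\ell$-frame} is a real interval $[\alpha,\beta]$ with $\ell\leq\beta-\alpha\leq4\ell$.

The procedure $\mathsf{List}(j,\alpha,\beta,z)$ takes a $2^j$-frame and a real \emph{budget} $z>0$, and outputs points with real capacities.
Within one call we write
\[
\ell=2^j,\qquad t_k=\big\langle2^{-k}\ell/k^2\big\rangle,\qquad\Gamma(t)=\big((\alpha+t\Z)\cup(\beta+t\Z)\big)\cap[\alpha,\beta].
\]
A point of the frame is \emph{near an end} if it is within distance $(s+4)\ell/M$ of $\alpha$ or of $\beta$.

If $j<s$, the call outputs the points $\alpha+i(\beta-\alpha)/\ell$ for $0\leq i<\ell$, each with capacity $z$.
If $j\geq s$, it does two things.
\begin{enumerate}
\item It outputs every point of $\Gamma(t_j/M)$ with capacity $Mz/\ell$.
\item For each $k$ with $s<k\leq j$, and each $2^{j-k}$-frame $[\alpha',\beta']$ with both ends in $\Gamma(t_k)$, it calls $\mathsf{List}(j-k,\alpha',\beta',z')$, where
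\[
z'=\begin{cases}2M\cdot2^{-k}z&\text{if $\alpha'$ is near an end,}\\4\cdot2^{-k}z&\text{otherwise.}\end{cases}
\]
\end{enumerate}
Points of capacity less than $1$ and calls of budget less than $1$ are omitted, without being enumerated.

The scale $U$ consists of the points output by $\mathsf{List}(r,0,R,\nu)$ and its recursive calls.
Each point receives the largest capacity with which it was output, rounded down.
All points lie in $[0,R]$ and are multiples of $\langle(r+1)^{-2}\rangle/M$, so they have $O(r+s)$ bits.

Define the \emph{cost} of a call to be $j+1$, plus the capacities that it outputs, plus the costs of the calls that it makes.
The cost bounds the total capacity and, up to a constant, the time spent.
After sorting the output, the next lemma therefore gives the bounds on capacity and time in Theorem~\ref{thm:scale}.

\begin{lemma}\label{lem:cost}
A call with budget $z\geq1$ has cost at most $64\,zM^2(j+1)^22^{\delta j}$.
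\end{lemma}

\begin{proof}
We use induction on $j$.
For $j<s$ the cost is at most $j+1+Mz$, so let $j\geq s$.
An interval of length $x\geq t$ contains at most $4x/t$ points of $\Gamma(t)$, and $t_k>2^{-k}\ell/(2k^2)$.
Hence the first instruction outputs at most $32\ell j^2M$ points, of total capacity at most $32j^2M^2z$.

Fix $k$ in the second instruction.
There are at most $32\cdot2^kk^2$ choices of $\alpha'$, of which at most $16(s+4)2^kk^2/M$ are near an end.
For each $\alpha'$ there are at most $24k^2$ choices of $\beta'$.
The budgets for this $k$ therefore sum to at most
\[
24k^2\big(128k^2+32(s+4)k^2\big)z=768(s+8)k^4z\leq2^{11}k^5z,
\]
since $k\geq s+1\geq5$.
The function $(11+7\log k)/k$ is decreasing, so $2^{11}k^5\leq2^{\delta k}/k^2$ for $k>s$.
By induction, the recursive calls cost at most
\[
\sum_{k>s}\frac{2^{\delta k}}{k^2}\cdot64\,zM^2(j+1)^22^{\delta(j-k)}\leq16\,zM^2(j+1)^22^{\delta j}.
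\]
Adding $j+1+32j^2M^2z$ keeps the total below the stated bound.
\end{proof}

We turn to the construction of $g$.
For a dyadic interval $I=\{a,\dots,b-1\}$, we call $a$ and $b$ its endpoints, $(a+b)/2$ its midpoint, $[g(a),g(b)]$ its image, and $\mu(I)=\sum_{i\in I}\mu(i)$ its mass.
Applying the next lemma to $\{0,\dots,R-1\}$ completes the proof of Theorem~\ref{thm:scale}.

\begin{lemma}\label{lem:embedding}
Let $I$ be a dyadic interval of size $\ell=2^j$ and mass at most $z$, where $z>0$, and let $[\alpha,\beta]$ be an $\ell$-frame.
One can define $g$ on $I$ and its right endpoint so that $I$ has image $[\alpha,\beta]$ and, for every $i\in I$,
\begin{enumerate}[(i)]
\item $1/M\leq g(i+1)-g(i)\leq9M$; and
\item if $\mu(i)>0$, then $g(i)$ is output with capacity at least $\mu(i)$ during $\mathsf{List}(j,\alpha,\beta,z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$.
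If $j<s$ or $\mu(I)=0$, take $g$ affine.
Otherwise $z\geq1$, and we put $\theta=z/\ell$.
A dyadic subinterval of $I$ has \emph{depth} $k$ if its size is $2^{-k}\ell$.
Let $S$ be one of least mass at depth $s$, so that $|S|=\ell/M$ and $\mu(S)\leq\theta|S|$.

\medskip\noindent\emph{Blocks.}
We use a stopping-time decomposition in the manner of Calder\'on and Zygmund~\cite{CZ52}.
A dyadic subinterval $J$ is \emph{dense} if either
\[
J\subseteq S\text{ and }\mu(J)>2\theta|J|,\qquad\text{or}\qquad J\cap S=\varnothing\text{ and }\mu(J)>M\theta|J|.
\]
The maximal dense intervals are called \emph{blocks}, and singletons outside all blocks are called \emph{light}.

Every block has depth greater than $s$.
Inside $S$, this is because $S$ is not dense; outside $S$, it is because $M\theta|J|<\mu(J)\leq\theta\ell$.
So the parent of a block lies inside $S$ if the block does, is disjoint from $S$ otherwise, and is not dense.
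We record three facts.
\begin{enumerate}[(a)]
\item A block of depth $k$ has mass at most $4\cdot2^{-k}z$ if it lies in $S$, and at most $2M\cdot2^{-k}z$ otherwise, since its parent is not dense.
\item A light singleton has mass at most $Mz/\ell$, since it is not dense.
\item The blocks in $S$ have total size at most $|S|/2$, and the others have total size at most $\ell/M$. This follows by summing their masses.
\end{enumerate}

\medskip\noindent\emph{Admissible lengths.}
Let $Q$ be a dyadic subinterval of depth $k\geq1$ which is not strictly contained in a block, and let $b(Q)$ be the total size of its blocks.
Put
\[
\lo(Q)=b(Q)+\frac{|Q|-b(Q)}{M},\qquad\hi(Q)=4b(Q)+9M\big(|Q|-b(Q)\big).
\]
Both are additive, and $\lo(Q)\leq|Q|$ while $\hi(Q)\geq4|Q|$.
A length is \emph{admissible} for $Q$ if it lies in
\[
\Big[\lo(Q)+\frac{\lo(Q)}k,\ \hi(Q)-\frac{\lo(Q)}k\Big].
\]
This range contains $[2\lo(Q),2\lo(Q)+|Q|]$.
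We give all these intervals images of admissible length, except for the strict ancestors of $S$.

\medskip\noindent\emph{Placing the pieces.}
The set $I\setminus S$ is a disjoint union of $s$ dyadic intervals, of depths $1,\dots,s$.
Together with $S$, we call them the \emph{pieces}.
To each piece $Q\neq S$, assign the least multiple of $\ell/M$ which is at least $2\lo(Q)$.
This length is admissible because $|Q|\geq\ell/M$.
By~(c), the assigned lengths sum to at most
\[
2\Big(\frac\ell M+\frac\ell M\Big)+\frac{s\ell}M=\frac{(s+4)\ell}M\leq\frac\ell2.
\]
Assign the rest of $\beta-\alpha$ to $S$.
It lies between $\ell/2$ and $4\ell$, and it is admissible since, again by~(c),
\[
2\lo(S)\leq\frac{2\ell}M\leq\frac\ell2\qquad\text{and}\qquad\hi(S)-\lo(S)\geq8M\cdot\frac{|S|}2=4\ell.
\]
Lay out the images of the pieces in order in $[\alpha,\beta]$.
Their ends lie in $\Gamma(\ell/M)$, and every point in the image of a piece other than $S$ is near an end.

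\medskip\noindent\emph{Subdividing.}
Starting from the pieces, we halve intervals until we reach blocks and light singletons.
Suppose that $Q$, of depth $k$, is to be halved and has an image of admissible length $T$.
Let $[a_1,b_1]$ and $[a_2,b_2]$ be the admissible ranges of its two halves, and let
\[
\tau=\frac{\lo(Q)}{k(k+1)}.
\]
Additivity gives $a_1+a_2+\tau\leq T\leq b_1+b_2-\tau$.
Also $b_i-a_i\geq|Q|/2\geq\tau$.
Hence the lengths $T_1\in[a_1,b_1]$ with $T-T_1\in[a_2,b_2]$ form a closed interval of length
\[
\min(b_1-a_1,\ b_2-a_2,\ T-a_1-a_2,\ b_1+b_2-T)\geq\tau.
\]
We may therefore send the midpoint of $Q$ to a point of $\alpha+\langle\tau\rangle\Z$ so that both halves receive admissible lengths.

\medskip\noindent\emph{Light singletons.}
A light singleton $\{i\}$ receives a length in $[1/M,9M]$, which is~(i).
Either $i$ is an endpoint of a piece, or it is the midpoint of an ancestor $Q$ which was halved.
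In the second case $\lo(Q)\geq1/M$ and $Q$ has depth less than $j$, so $\tau\geq1/(Mj^2)$.
All grid steps are powers of two, so in both cases $g(i)\in\Gamma(t_j/M)$.
Now~(ii) follows from~(b).
The point is not omitted if $\mu(i)>0$, since its capacity is then at least $1$.

\medskip\noind\emph{Blocks, recursively.}
A block $J$ of depth $k$ receives a length in $[|J|,4|J|]$, so its image $[\alpha',\beta']$ is a $|J|$-frame.
Each endpoint of $J$ is an endpoint of a piece, or the midpoint of an ancestor $Q$ which was halved.
In the second case $\lo(Q)\geq|J|$ and $Q$ has depth less than $k$, so $\tau\geq|J|/k^2$.
In both cases the endpoint is sent into $\Gamma(t_k)$.
If $J$ is not in $S$, then $\alpha'$ is near an end.

By~(a), the procedure thus makes a call $\mathsf{List}(j-k,\alpha',\beta',z')$ with $z'\geq\mu(J)\geq1$.
The induction hypothesis defines $g$ inside $J$ so that~(i) and~(ii) hold there.
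Since the blocks and the light singletons partition $I$, this proves the lemma.
\end{proof}

\end{document}
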